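\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\nnm}{\mathrel{|}\joinrel\not\sim}
\newcommand{\pf}{\mathrel{|}\joinrel\approx}
\newcommand{\npf}{\mathrel{|}\joinrel\not\approx}
\newcommand{\rl}{\mathsf{r}}
\newcommand{\ma}{\mathsf{ma}}
\newcommand{\ns}{\mathsf{ns}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\side}{\mathrm{side}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\core}{\mathrm{core}}
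\newcommand{\sq}{\sqsubseteq}
\newcommand{\nsq}{\not\sqsubseteq}

\title{The logic of reliability: postulates for the three adaptive strategies\\ on finite premise sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The three strategies of adaptive logics correspond to three ways of drawing conclusions in assumption-based argumentation: from some extension, from every extension, and from the intersection of the extensions. The last one, reliability, is not preferential. We determine its laws, for finite premise sets in an arbitrary classical propositional language and allowing auxiliary atoms in the assumptions and the core logic. A finite list of postulates characterises the triples of consequence relations that the three strategies produce together. Reliability alone is characterised by a system of Horn rules strictly between the KLM systems \textbf{CL} and \textbf{P}. Over infinitely many atoms it cannot be characterised by universal postulates with a bounded number of antecedents. We also describe reliability on finitely many valuations by convex geometries, and show that entailment from finitely many conditionals is coNP-complete.
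\end{abstract}

\section{Introduction}

When plausible assumptions conflict with the premises, there are usually several maximal sets of assumptions, or \emph{extensions}, that one could keep. A reasoner may accept what follows from some extension, what follows from each extension, or what follows from the assumptions common to all extensions. Heyninck and Stra{\ss}er \cite{HS} translate adaptive logics (ALs) \cite{Batens} into assumption-based argumentation (ABA) \cite{BDKT}. They prove that these three policies then coincide with the three adaptive strategies: \emph{normal selections}, \emph{minimal abnormality} and \emph{reliability}. They also link ALs to the preferential semantics of Kraus, Lehmann and Magidor (KLM) \cite{KLM}, and they point out that laws such as cumulativity travel along their translations.

This raises the question of what \emph{all} the laws are. Minimal abnormality obeys the KLM system \textbf{P}. Reliability differs from it by refusing floating conclusions \cite{MS}, which hold in every extension but for different reasons in different extensions. This refusal costs it the rule Or. How much of \textbf{P} is left? And how do the three strategies constrain each other when they run on the same assumptions?

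We answer both questions. As in \cite{KLM}, premise sets are finite and the language is classical and propositional, with any number of atoms. As in the translations of \cite{HS}, a representing system may use additional vocabulary. Under these conventions our results are the following.
\begin{itemize}
\item Finitely many postulates characterise the three consequence relations jointly (Theorem~\ref{thm:triple}). The same holds for the pair of reliability and minimal abnormality (Theorem~\ref{thm:pair}).
\item Reliability alone is characterised by four KLM rules and two infinite families of Horn rules (Theorem~\ref{thm:rel}). This system lies strictly between \textbf{CL} and \textbf{P} (Corollary~\ref{cor:between}).
\item On finitely many valuations, reliability amounts to deleting a convex core from the convex hull of the premise (Theorem~\ref{thm:convex}).
\item Over infinitely many atoms, no universal postulates with boundedly many antecedents characterise reliability (Theorem~\ref{thm:nofinite}). So the other strategies cannot be eliminated from the finite axiomatisations.
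\item Entailment from a finite set of conditionals has a closed form and is coNP-complete (Theorem~\ref{thm:entail}).
\end{itemize}

Each strategy has its own literature. Inference from every extension is default-assumption consequence, which is known to be preferential \cite{FL,Makinson}. For credulous inference, Bochman \cite{Bochman99,Bochman01} gave postulates and a representation in his epistemic states, which also provide a semantics for sceptical inference. Our postulates for normal selections and our ordering of formulas follow his approach, and our ordered set of nodes adapts his epistemic states and the canonical model of \cite{KLM}. Zhang \cite{Zhang} represents abstract sceptical consequence by defaults. Inference from the intersection of the extensions is the \emph{free} consequence of the tradition of Rescher and Manor \cite{RM}. Its properties have been examined, for instance in \cite{BDP,Batens}, but we know of no complete set of rules for it, alone or together with the other two relations. The closest result in belief change is Hansson's characterisation of theory contractions generated by a hidden base \cite{Hansson}, whose symmetry postulate is a relative of our postulate Neu. That work concerns a single contraction operation and a base in the language of the theory. The main new step below is a construction in which the assumptions common to all extensions can be prescribed without disturbing the sceptical and credulous conclusions.

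Sections~\ref{sec:al} and~\ref{sec:klm} collect the background. Section~\ref{sec:triple} treats the three strategies together and Section~\ref{sec:rel} isolates reliability. Sections~\ref{sec:convex} and~\ref{sec:entail} contain the geometric description, the limitative result and the decision problem.

\section{Adaptive Logics and Assumption-Based Argumentation}\label{sec:al}

Throughout, $\Lc$ is the set of formulas built from an arbitrary set of atoms with $\top,\bot,\neg,\wedge,\vee,\supset$. Classical consequence and equivalence are written $\vdash$ and $\equiv$. The empty disjunction is $\bot$, the empty conjunction is $\top$, and a finite premise set is identified with its conjunction.

\begin{definition}[Assumption system]
A \emph{core logic} is a compact Tarski logic $\Lb$ in a language $\Lc^+\supseteq\Lc$ closed under the Boolean connectives, such that $\vdash_\Lb$ includes $\vdash$ and satisfies the deduction theorem for $\supset$. An \emph{assumption system} is a pair $(\Lb,Ab)$ with $Ab\subseteq\Lc^+$. A set $\Delta\subseteq Ab$ is \emph{$A$-consistent} iff $\Delta\cup\{A\}\nvdash_\Lb\bot$. The maximal $A$-consistent sets are the \emph{extensions} of $A$, and $\Ext(A)$ is the set of them.
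\end{definition}

\begin{definition}[The three strategies]
An assumption system \emph{generates} three relations on $\Lc$. If $A$ is $\Lb$-consistent, then
\begin{itemize}
\item $A\nm_\ns B$ iff $\Delta\cup\{A\}\vdash_\Lb B$ for some $\Delta\in\Ext(A)$;
\item $A\nm_\ma B$ iff $\Delta\cup\{A\}\vdash_\Lb B$ for every $\Delta\in\Ext(A)$;
\item $A\nm_\rl B$ iff $\bigcap\Ext(A)\cup\{A\}\vdash_\Lb B$.
\end{itemize}
If $A$ is $\Lb$-inconsistent, all three hold for every $B$. A \emph{reliability relation} is a relation on $\Lc$ that is the relation $\nm_\rl$ of some assumption system.
\end{definition}

Consider an AL with lower limit logic $\Lb$ and abnormalities $\Omega$, and let $Ab=\{\neg D\mid D\in\Omega\}$. Up to equivalence of assumptions, every assumption system arises in this way. By \cite[Lemma~3 and Theorem~6]{HS}, for $\Lb$-consistent $A$ the members of $\Ext(A)$ are the naive, the preferred and the stable sets of the associated ABA framework. Moreover, our three relations are both the ABA consequence relations $\vdash^\cup$, $\vdash^\cap$, $\vdash^\Cap$ and the adaptive consequence relations for normal selections, minimal abnormality and reliability. For inconsistent $A$ we have followed the ALs. As in \cite{HS}, neither $\Lb$ nor $\Omega$ has to be closed under substitution.

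\begin{example}\label{ex:float}
Let $\Lb$ be classical logic and $Ab=\{p\wedge q,\ \neg p\wedge q\}$. Then $p\nm_\rl q$ and $\neg p\nm_\rl q$. The premise $p\vee\neg p$ has two disjoint extensions, so $p\vee\neg p\nm_\ma q$ but $p\vee\neg p\nnm_\rl q$.
\end{example}

By compactness and Zorn's lemma, every $A$-consistent set lies in an extension of $A$. This gives:

\begin{fact}\label{fact:ns}
$A\nm_\ns B$ iff $A$ is $\Lb$-inconsistent or $\Delta\cup\{A\}\vdash_\Lb B$ for some $A$-consistent $\Delta$. In particular, $A\nm_\ns\bot$ iff $A$ is $\Lb$-inconsistent.
\end{fact}

\section{Preferential Relations}\label{sec:klm}

We use the following rules from \cite{KLM} for a binary relation $\nm$ on $\Lc$.
\begin{center}
\begin{tabular}{ll}
Ref & $A\nm A$.\\
LLE & If $A\equiv B$ and $A\nm C$, then $B\nm C$.\\
RW & If $A\nm B$ and $B\vdash C$, then $A\nm C$.\\
And & If $A\nm B$ and $A\nm C$, then $A\nm B\wedge C$.\\
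Or & If $A\nm C$ and $B\nm C$, then $A\vee B\nm C$.\\
CM & If $A\nm B$ and $A\nm C$, then $A\wedge B\nm C$.\\
Cut & If $A\nm B$ and $A\wedge B\nm C$, then $A\nm C$.\\
S & If $A\wedge B\nm C$, then $A\nm B\supset C$.\\
Loop & If $A_0\nm A_1$, \dots, $A_{k-1}\nm A_k$ and $A_k\nm A_0$, then $A_0\nm A_k$.
\end{tabular}
\end{center}
We call a relation \emph{conjunctive} if it satisfies Ref, LLE, RW and And. System \textbf{CL} adds CM, Cut and Loop to these four rules. System \textbf{P} adds Or and CM to them, and its relations are called \emph{preferential}. They satisfy all the rules above \cite{KLM}. For a set $K$ of pairs of formulas, $K^{\mathbf P}$ is the least preferential relation that includes $K$.

\begin{definition}[Yielding]
For finite $K=\{(A_1,B_1),\dots,(A_n,B_n)\}$ let $E_K=\bigvee_i(A_i\wedge\neg B_i)$. We say that $K$ \emph{yields} $(A,B)$ iff $A\wedge\neg B\vdash E_K$ and $A_i\vdash(A\wedge B)\vee E_K$ for all $i$.
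\end{definition}

The next fact is due in substance to Adams \cite{Adams} and to Lehmann and Magidor \cite{LM}. Formulations vary, so we include a proof.

\begin{fact}\label{fact:adams}
$(A,B)\in K^{\mathbf P}$ iff some finite subset of $K$ yields $(A,B)$. For finite $K$, deciding $(A,B)\notin K^{\mathbf P}$ is in NP.
\end{fact}
\begin{proof}
Write $\pf$ for $K^{\mathbf P}$. Suppose $K'\subseteq K$ yields $(A,B)$, and let $G$ be the disjunction of the antecedents in $K'$. By S and And, $G\pf\neg E_{K'}$, and hence $G\pf A\wedge B$. By Or, $G\vee(A\wedge B)\pf A\wedge B$. Since $A\vdash G\vee(A\wedge B)$, CM gives $A\pf B$.

For the converse we may assume that $K$ is finite, as the rules are finitary. Suppose no subset of $K$ yields $(A,B)$, and put $K_0=K$. As long as $A\wedge\neg B\vdash E_{K_j}$, there is a valuation $v_j$ that verifies an antecedent of $K_j$ and falsifies $A\wedge B$ and $E_{K_j}$. It therefore falsifies $A$. Let $K_{j+1}\subsetneq K_j$ consist of the pairs whose antecedent is false in $v_j$. At some stage $m\le|K|$ we have $A\wedge\neg B\nvdash E_{K_m}$, and we choose $v_m$ verifying $A\wedge\neg B\wedge\neg E_{K_m}$. Relate $C$ to $D$ iff the first of $v_0,\dots,v_m$ that verifies $C$, if there is one, verifies $D$. This relation is preferential and omits $(A,B)$. It includes $K$, because a pair whose antecedent is first verified by $v_j$ belongs to $K_j$. The list $v_0,\dots,v_m$ is also a certificate of polynomial size.
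\end{proof}

\section{Representing the Three Strategies}\label{sec:triple}

\begin{notation}
The index $x$ ranges over $\{\rl,\ma,\ns\}$ and the index $y$ over $\{\rl,\ma\}$.
\end{notation}

\begin{definition}[Coherent triple]
A triple $(\nm_\rl,\nm_\ma,\nm_\ns)$ of relations on $\Lc$ is \emph{coherent} iff each $\nm_x$ satisfies Ref, LLE and RW, each $\nm_y$ satisfies And, $\nm_\ma$ satisfies Or, and the following hold.
\begin{center}
\begin{tabular}{ll}
Incl & ${\nm_\rl}\subseteq{\nm_\ma}\subseteq{\nm_\ns}$.\\
CCM & If $A\nm_\ns B\wedge C$, then $A\wedge B\nm_\ns C$.\\
Mix & If $A\nm_\ns B$ and $A\nm_\ma C$, then $A\nm_\ns B\wedge C$.\\
Abs & If $A\wedge B\nm_\ns\bot$, then $A\nm_\rl\neg B$.\\
Neu & If $A\nnm_\ns\neg B$, then: $A\wedge B\nm_x C$ iff $A\nm_x B\supset C$.\\
Per & If $A\nm_y C$ and $A\nnm_y\neg B$, then $A\wedge B\nm_\ns C$.
\end{tabular}
\end{center}
\end{definition}

The last two postulates are mixed forms of Rational Monotony. Neutrality (Neu) says that information which no extension contradicts is handled classically by every strategy. Persistence (Per) says that a conclusion of one of the two cautious strategies remains at least credulously acceptable under information which that strategy does not exclude.

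The goal of this section is:

\begin{theorem}\label{thm:triple}
A triple of relations on $\Lc$ is generated by an assumption system iff it is coherent. The system can be chosen so that $Ab$ consists of at most $|\Lc|$ new atoms, and $\Lb$ is classical logic with extra axioms of the form $\bigwedge\Theta\supset\neg D$, where $\Theta\subseteq Ab$ is finite and $D\in\Lc$.
\end{theorem}

In particular, a countable language stays countable, as ABA requires. We begin with soundness.

\begin{lemma}\label{lem:sound}
Every generated triple is coherent.
\end{lemma}
\begin{proof}
Ref, LLE, RW, And, Incl and Mix are immediate. For the other postulates we use Fact~\ref{fact:ns}.

\emph{Or.} Let $\Delta\in\Ext(A\vee B)$. Every $A$-consistent set is $(A\vee B)$-consistent, so either $\Delta\in\Ext(A)$ or $\Delta$ is not $A$-consistent. In both cases $\Delta\cup\{A\}\vdash_\Lb C$. The same holds for $B$, and hence for $A\vee B$.

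\emph{CCM.} If $A$ is $\Lb$-inconsistent, so is $A\wedge B$. Otherwise, an $A$-consistent $\Delta$ with $\Delta\cup\{A\}\vdash_\Lb B\wedge C$ is $(A\wedge B)$-consistent.

\emph{Abs.} The hypothesis gives $A\vdash_\Lb\neg B$.

\emph{Neu.} By the hypothesis, $A$ is $\Lb$-consistent and every $A$-consistent set is $(A\wedge B)$-consistent. So $\Ext(A)=\Ext(A\wedge B)$, and the deduction theorem gives the claim.

\emph{Per.} $A$ is $\Lb$-consistent, since $A\nnm_y\neg B$. For $y=\rl$ let $\Delta=\bigcap\Ext(A)$. For $y=\ma$ choose $\Delta\in\Ext(A)$ with $\Delta\cup\{A\}\nvdash_\Lb\neg B$. In both cases $\Delta$ is $(A\wedge B)$-consistent and $\Delta\cup\{A\}\vdash_\Lb C$.
\end{proof}

\subsection{Ordering the formulas}

Fix a coherent triple. We use Ref, LLE and RW tacitly. By And and Mix, $A\nm_x B$ iff $A\nm_x A\wedge B$, so conclusions may be rewritten in the presence of the premise. Call $A$ \emph{void} iff $A\nm_\ns\bot$.

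\begin{fact}\label{fact:void}
(i) If $A$ is void, then $A\nm_x B$ for all $x$ and $B$. (ii) If $A$ is void and $B\vdash A$, then $B$ is void. (iii) If $A\nm_\ma B$ and $A\nm_\ns\neg B$, then $A$ is void.
\end{fact}

Item (i) follows from Abs with $B=\top$ and from Incl. Item (ii) is CCM applied to $A\nm_\ns B\wedge\bot$, and (iii) follows from Mix.

\begin{definition}
$A\sq B$ iff $A\vee B$ is void or $A\vee B\nnm_\ns\neg B$. We write $A\simeq B$ iff $A\sq B$ and $B\sq A$.
\end{definition}

For a generated triple, $A\sq B$ says that every $A$-consistent set is $B$-consistent.

\begin{lemma}\label{lem:order}\leavevmode
\begin{enumerate}
\item If $B\vdash A$ and $A\sq B$, then $B\nm_x C$ iff $A\nm_x B\supset C$.
\item If $A\vee B\nm_\ma B$, then $A\sq B$. In particular, $A\vdash B$ implies $A\sq B$.
\item $\sq$ is transitive, and $A\vee B\sq C$ iff $A\sq C$ and $B\sq C$.
\item $A$ is void iff $A\sq\bot$. If $A$ is not void, then $A\nm_\ns B$ iff $A\nsq A\wedge\neg B$.
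\end{enumerate}
\end{lemma}
\begin{proof}
Ad 1. If $A$ is void, so is $B$, and both sides hold. Otherwise apply Neu.

Ad 2. This is Fact~\ref{fact:void}(iii).

Ad 3. Let $D=A\vee B\vee C$. We first show, for all $A,B,C$:
\begin{equation}\label{eq:add}
A\sq B\quad\text{implies}\quad A\vee C\sq B\vee C.
\end{equation}
Suppose $D\nm_\ns\neg(B\vee C)$. Then $D\nm_\ns(A\vee B)\wedge\neg B$, so $A\vee B\nm_\ns\neg B$ by CCM. As $A\sq B$, the formula $A\vee B$ is void. Hence $A\vee B\nm_\ma B\vee C$, and Or gives $D\nm_\ma B\vee C$. By Fact~\ref{fact:void}(iii), $D$ is void. This proves \eqref{eq:add}.

Now let $A\sq B$ and $B\sq C$. Adding the disjunct $B\vee C$ to $A\sq B$ gives $D\sq B\vee C$. We claim that $D\sq C$. If $D\nm_\ns\neg C$, then $B\vee C\nm_\ns\neg C$ by item~1, so $B\vee C$ is void. By item~1 again, $D\nm_\ns\neg(B\vee C)$. Since $D\sq B\vee C$, the formula $D$ is void, which proves the claim. Adding the disjunct $A\vee C$ to the claim gives $D\sq A\vee C$. So if $A\vee C\nm_\ns\neg C$, then item~1 gives $D\nm_\ns\neg C$, whence $D$ and $A\vee C$ are void. Thus $A\sq C$.

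Finally, $A\sq C$ and $B\sq C$ give $A\vee B\sq C\vee B\sq C$ by \eqref{eq:add}. The converse follows from item~2 and transitivity.

Ad 4. We always have $A\nm_\ns\neg\bot$, and $A\nm_\ns\neg(A\wedge\neg B)$ is equivalent to $A\nm_\ns B$.
\end{proof}

An \emph{ideal} is a set of formulas that contains $\bot$, is closed under $\vee$, and is downward closed under $\sq$. Intersections and directed unions of ideals are ideals.

\begin{definition}
$I_y(A)=\{D\in\Lc\mid D\sq A\text{ and }A\vee D\nm_y\neg D\}$.
\end{definition}

\begin{lemma}\label{lem:ideal}\leavevmode
\begin{enumerate}
\item $A\nm_y B$ iff $A\wedge\neg B\in I_y(A)$.
\item If $A\simeq B$, then $I_y(A)=I_y(B)$.
\item $I_y(A)$ is an ideal, and $I_\rl(A)\subseteq I_\ma(A)$.
\item If $A\sq B$, then $I_\ma(A)\subseteq I_\ma(B)$.
\item If $D\in I_\ma(A)$ and $A\sq D\vee E$, then $A\sq E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is immediate. For the other items we observe:
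\begin{equation}\label{eq:test}
\text{if } B\simeq A \text{ and } D\vdash B,\text{ then }\ D\in I_y(A)\ \text{ iff }\ B\nm_y\neg D.
\end{equation}
Indeed, $D\sq A$. Both $B$ and $A\vee D$ classically imply $A\vee B$ and are $\simeq$-equivalent to it. By Lemma~\ref{lem:order}.1, each of $B\nm_y\neg D$ and $A\vee D\nm_y\neg D$ is therefore equivalent to $A\vee B\nm_y\neg D$.

Ad 2. For $D\sq A$, apply \eqref{eq:test} to $B\vee D$.

Ad 3. The inclusion is Incl, and clearly $\bot\in I_y(A)$. Let $D\in I_y(A)$, $E\sq A$ and $B=A\vee D\vee E$. Then $B\simeq A$, and $B\nm_y\neg D$ by \eqref{eq:test}. If $E\in I_y(A)$, then $D\vee E\in I_y(A)$ by And and \eqref{eq:test}. Suppose instead that $E\sq D$, and assume $B\nnm_y\neg(D\vee E)$. Per gives $D\vee E\nm_\ns\neg D$, so $D\vee E$ is void. Then Abs and Incl give $B\nm_y\neg(D\vee E)$, contrary to the assumption. Hence $B\nm_y\neg E$, that is, $E\in I_y(A)$.

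Ad 4. Let $D\in I_\ma(A)$. From $A\vee D\nm_\ma\neg D$ and $B\wedge\neg D\nm_\ma\neg D$, Or gives $A\vee D\vee B\nm_\ma\neg D$. Since $A\vee D\vee B\simeq B$, we get $D\in I_\ma(B)$ from \eqref{eq:test}.

Ad 5. By item~4, $D\vee E\nm_\ma\neg D$, and so $D\vee E\nm_\ma E$. By Lemma~\ref{lem:order}, $D\sq E$ and $A\sq D\vee E\sq E$.
\end{proof}

Item 4 fails for $I_\rl$ in general. The construction must therefore make certain assumptions reliable for the premises in one $\simeq$-class and for no others. It uses three levels for this: level~0 carries the content of such an assumption, and levels~1 and~2 test the two halves of $\simeq$.

\subsection{Constructing the assumptions}

\begin{definition}[Nodes]
A \emph{node} is a triple $\nu=(E,A,i)$ with $E\sq A$, $A\nsq E$ and $i\in\{0,1,2\}$. We put $\tp(\nu)=A$, $\lev(\nu)=i$, $\side(\nu)=\min(i,1)$ and
\[J(\nu)=\{D\mid D\sq E\vee F\text{ for some }F\in I_\ma(A)\}.\]
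Let $\mu<\nu$ iff $\tp(\nu)\in J(\mu)$ and $\lev(\mu)=\side(\nu)$. A node $\nu$ is \emph{$B$-tight} iff $B\notin J(\nu)$ and $B\sq\tp(\nu)$.
\end{definition}

One may read $J(\nu)$ as the set of formulas refuted at $\nu$. We write $\mu\le\nu$ for ``$\mu<\nu$ or $\mu=\nu$''.

\begin{lemma}\label{lem:nodes}
Let $\nu=(E,A,i)$ be a node.
\begin{enumerate}
\item $J(\nu)$ is an ideal that includes $\{E\}\cup I_\ma(A)$. All its members are $\sq A$, and $A\notin J(\nu)$. In particular, $\nu$ is $A$-tight.
\item If $\mu<\nu$, then $A\sq\tp(\mu)$, $J(\nu)\subseteq J(\mu)$ and $\side(\mu)=\side(\nu)$. The relation $<$ is transitive.
\item If $B\notin J(\nu)$, then some $\mu\le\nu$ is $B$-tight.
\item If $B\sq A$, then $I_\ma(B)\subseteq J(\nu)$, and no $\mu<\nu$ is $B$-tight.
\end{enumerate}
\end{lemma}
\begin{proof}
Ad 1. $A\notin J(\nu)$ follows from Lemma~\ref{lem:ideal}.5, and the rest from Lemmas~\ref{lem:order}.3 and~\ref{lem:ideal}.3.

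Ad 2. The first sentence follows from $A\in J(\mu)$ and item~1. If $\kappa<\mu<\nu$, then $A\in J(\mu)\subseteq J(\kappa)$ and $\lev(\kappa)=\side(\mu)=\side(\nu)$.

Ad 3. If $B\sq A$, take $\mu=\nu$. Otherwise $\mu=(A,A\vee B,\side(\nu))$ is a node, and $\mu<\nu$. The ideal $J(\mu)$ contains $A$ but not $A\vee B$, so it does not contain $B$.

Ad 4. Use Lemma~\ref{lem:ideal}.4, and note that $B\sq A\in J(\mu)$ whenever $\mu<\nu$.
\end{proof}

\begin{definition}[Canonical system]
$Ab$ consists of the following new atoms. Each atom $d$ comes with a set $\|d\|$ of nodes.
\begin{itemize}
\item For each node $\nu$ there is an atom $a_\nu$, with $\|a_\nu\|=\{\mu\mid\mu\le\nu\}$.
\item For $D\in\Lc$ and $i\in\{0,1\}$ there is an atom $b_{D,i}$, with $\|b_{D,i}\|=\{\nu\mid D\in J(\nu),\ \side(\nu)=i\}$.
\item For $A\in\Lc$ and $D\in I_\rl(A)$ there is an atom $c_{A,D}$. The set $\|c_{A,D}\|$ consists of the nodes $\nu$ of level~0 with $D\in J(\nu)$, the nodes $\nu$ of level~1 with $A\sq\tp(\nu)$, and the $A$-tight nodes of level~2.
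\end{itemize}
For finite $\Theta\subseteq Ab$, let $\|\Theta\|$ be the set of nodes that lie in $\|d\|$ for all $d\in\Theta$. For any $\Delta\subseteq Ab$ put
\[J(\Delta)=\{D\in\Lc\mid\text{there is a finite }\Theta\subseteq\Delta\text{ with }D\in J(\nu)\text{ for all }\nu\in\|\Theta\|\}.\]
Let $\Lambda=\{\bigwedge\Theta\supset\neg D\mid\Theta\subseteq Ab\text{ finite},\ D\in J(\Theta)\}$, and let $\Gamma\vdash_\Lb B$ iff $\Lambda\cup\Gamma\vdash B$.
\end{definition}

Clearly $\Lb$ is a core logic. By Lemma~\ref{lem:nodes}.2, every $\|d\|$, and hence every $\|\Theta\|$, is downward closed under $<$. Each $J(\Delta)$ is a directed union of intersections of ideals, and so it is an ideal.

\begin{lemma}\label{lem:derive}
Let $\Delta\subseteq Ab$ and $A,B\in\Lc$.
\begin{enumerate}
\item $\Delta\cup\{A\}\vdash_\Lb B$ iff $A\wedge\neg B\in J(\Delta)$.
\item $\Delta$ is $A$-consistent iff $A\notin J(\Delta)$ iff $\|\Theta\|$ contains an $A$-tight node for every finite $\Theta\subseteq\Delta$.
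\item If $\nu$ is $A$-tight, then $\Delta_\nu=\{d\in Ab\mid\nu\in\|d\|\}$ is an extension of $A$, and $J(\Delta_\nu)=J(\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Ad 1. From right to left, use the appropriate axiom of $\Lambda$. Suppose $A\wedge\neg B\notin J(\Delta)$. Since $J(\Delta)$ is an ideal, compactness gives a valuation of $\Lc$ that verifies $A\wedge\neg B$ and falsifies all of $J(\Delta)$. Extend it by making exactly the new atoms in $\Delta$ true. The result is a model of $\Lambda\cup\Delta\cup\{A,\neg B\}$.

Ad 2. The first equivalence is item~1 for $B=\bot$. The second follows from Lemma~\ref{lem:nodes}.3, since $\|\Theta\|$ is downward closed.

Ad 3. $\Delta_\nu$ is $A$-consistent by item~2, and it contains $a_\nu$. If $d\notin\Delta_\nu$, then all nodes in $\|\{a_\nu,d\}\|$ are $<\nu$, so none is $A$-tight by Lemma~\ref{lem:nodes}.4. Hence $\Delta_\nu$ is maximal. We have $J(\Delta_\nu)\subseteq J(\nu)$ because $\nu\in\|\Theta\|$ for all finite $\Theta\subseteq\Delta_\nu$. The choice $\Theta=\{a_\nu\}$ gives the other inclusion.
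\end{proof}

If $A$ is not void, then $(\bot,A,i)$ is an $A$-tight node for each $i$. In particular, $A$ is then $\Lb$-consistent.

\begin{lemma}\label{lem:ma}
If $A$ is not void, then $\bigcap_{\Delta\in\Ext(A)}J(\Delta)=I_\ma(A)$.
\end{lemma}
\begin{proof}
For $\nu=(\bot,A,0)$ we have $J(\Delta_\nu)=J(\nu)=I_\ma(A)$, which gives one inclusion.

For the other, let $\Delta\in\Ext(A)$. There is an $i\in\{0,1\}$ such that, for every finite $\Theta\subseteq\Delta$, the set $\|\Theta\|$ contains an $A$-tight node of side $i$. Otherwise the union of a counterexample for $i=0$ and one for $i=1$ would contradict Lemma~\ref{lem:derive}.2. Let $D\in I_\ma(A)$. By Lemma~\ref{lem:nodes}.4, $\|b_{D,i}\|$ contains all $A$-tight nodes of side $i$. So $\Delta\cup\{b_{D,i}\}$ is $A$-consistent. By maximality $b_{D,i}\in\Delta$, and thus $D\in J(\Delta)$.
\end{proof}

\begin{lemma}\label{lem:r}
If $A$ is not void, then $\bigcap\Ext(A)=\{c_{B,D}\in Ab\mid B\simeq A\}$ and $J(\bigcap\Ext(A))=I_\rl(A)$.
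\end{lemma}
\begin{proof}
An assumption $d$ is in $\bigcap\Ext(A)$ iff $\|d\|$ contains every $A$-tight node. The condition is necessary by Lemma~\ref{lem:derive}.3. It is sufficient because, by Lemma~\ref{lem:derive}.2, adding such a $d$ preserves $A$-consistency.

There are $A$-tight nodes on both sides, so no $a_\nu$ and no $b_{D,i}$ meets the condition. Suppose $c_{B,D}$ meets it. The node $(\bot,A,1)$ shows that $B\sq A$. If $A\nsq B$, then $(B,A,2)$ would be a node that is $A$-tight but not $B$-tight, and so it would lie outside $\|c_{B,D}\|$. Hence $B\simeq A$. Conversely, let $B\simeq A$ and $D\in I_\rl(B)$. Every $A$-tight node $\nu$ is then $B$-tight, and $D\in I_\ma(B)\subseteq J(\nu)$. So $\nu\in\|c_{B,D}\|$, whatever its level. This proves the first equation.

Let $D\in I_\rl(A)$. Every $\nu\in\|c_{A,D}\|$ has $D\in J(\nu)$, by definition at level~0 and by Lemma~\ref{lem:nodes}.4 at the other levels. So $D\in J(\bigcap\Ext(A))$.

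Now let $E\notin I_\rl(A)$, and let $\Theta=\{c_{B_1,D_1},\dots,c_{B_n,D_n}\}\subseteq\bigcap\Ext(A)$. By Lemma~\ref{lem:ideal}, $D=\bigvee_jD_j$ is in $I_\rl(A)$, so $E\nsq D$. Therefore $\nu=(D,D\vee E,0)$ is a node. The ideal $J(\nu)$ contains each $D_j$, so $\nu\in\|\Theta\|$. It does not contain $E$, since it contains $D$ and omits $D\vee E$. As $\Theta$ was arbitrary, $E\notin J(\bigcap\Ext(A))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triple}]
By Lemma~\ref{lem:sound}, it remains to show that the canonical system generates the given coherent triple. It evidently has the stated form and size.

If $A$ is void, then $A$ lies in every ideal, so it is $\Lb$-inconsistent. The generated and the given relations then all hold for every conclusion.

Let $A$ be non-void. For $\ma$ and $\rl$, combine Lemmas~\ref{lem:ma} and~\ref{lem:r} with Lemmas~\ref{lem:derive}.1 and~\ref{lem:ideal}.1. For $\ns$ we use Lemma~\ref{lem:order}.4. If $A\nsq A\wedge\neg B$, then $\nu=(A\wedge\neg B,A,0)$ is an $A$-tight node, and $\Delta_\nu$ is an extension with $\Delta_\nu\cup\{A\}\vdash_\Lb B$. Conversely, let $\Delta\in\Ext(A)$ and $\Delta\cup\{A\}\vdash_\Lb B$. Then the ideal $J(\Delta)$ contains $A\wedge\neg B$ and omits $A$, so $A\nsq A\wedge\neg B$.
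\end{proof}

\begin{corollary}
Let $\Lc$ have finitely many atoms. A coherent triple in which only contradictions are void is generated by finitely many assumptions over plain classical logic, in a language with additional atoms.
\end{corollary}
\begin{proof}
Carry out the construction with classically equivalent formulas identified. Then $Ab$ is finite, so $\Lambda$ is equivalent to one formula $\lambda$. Take the assumptions $\lambda$ and $\lambda\wedge d$ for $d\in Ab$. A classically consistent $A\in\Lc$ is not void, so it is consistent with $\lambda$. Its new extensions are thus the sets $\{\lambda\}\cup\{\lambda\wedge d\mid d\in\Delta\}$ for $\Delta\in\Ext(A)$, and the three relations are unchanged.
\end{proof}

\section{Representing Reliability}\label{sec:rel}

We eliminate first normal selections and then minimal abnormality from the postulates.

\begin{definition}[Anchoring]
A relation $\nm$ is \emph{anchored} in a preferential relation $\pf$ iff $\nm$ is conjunctive, ${\nm}\subseteq{\pf}$, and the following hold.
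\begin{center}
\begin{tabular}{ll}
R1 & If $A\pf B$, then: $A\wedge B\nm C$ iff $A\nm B\supset C$.\\
R2 & If $A\nm C$ and $A\wedge B\pf\neg C$, then $A\nm\neg B$.
\end{tabular}
\end{center}
\end{definition}

\begin{theorem}\label{thm:pair}
Relations $\nm$ and $\pf$ on $\Lc$ are the relations $\nm_\rl$ and $\nm_\ma$ of one assumption system iff $\pf$ is preferential and $\nm$ is anchored in it.
\end{theorem}

\begin{theorem}\label{thm:rel}
A relation $\nm$ on $\Lc$ is a reliability relation iff it is conjunctive and satisfies the following rules for all $n\ge0$, where $K=\{(A_1,B_1),\dots,(A_n,B_n)\}$.
\begin{itemize}
\item[$\mathrm{R1}_n$] If $A_i\nm B_i$ for all $i$, and $K$ yields $(A,B)$, then: $A\wedge B\nm C$ iff $A\nm B\supset C$.
\item[$\mathrm{R2}_n$] If $A_i\nm B_i$ for all $i$, $K$ yields $(A\wedge B,\neg C)$, and $A\nm C$, then $A\nm\neg B$.
\end{itemize}
\end{theorem}

Yielding is a condition of classical logic alone. So $\mathrm{R2}_n$ and the two directions of $\mathrm{R1}_n$ are Horn rules with classical side conditions, just as LLE and RW are.

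\begin{fact}\label{fact:self}
Every preferential relation is anchored in itself.
\end{fact}

Here R1 follows from S, And and CM, while R2 follows from S and And.

\begin{lemma}\label{lem:complete}
Let $\nm$ be anchored in the preferential relation $\pf$. Define $A\nm_\ns B$ iff $A\pf\bot$ or $A\npf\neg B$. Then $(\nm,\pf,\nm_\ns)$ is coherent, and in this triple $A\sq B$ iff $A\vee B\pf B$.
\end{lemma}
\begin{proof}
$A$ is void iff $A\pf\bot$, and $A\nnm_\ns\neg B$ iff $A$ is not void and $A\pf B$. This gives the description of $\sq$. Ref, LLE and RW for $\nm_\ns$, as well as Incl and Mix, hold because $\pf$ is conjunctive and includes $\nm$.

\emph{CCM.} Let $A\nm_\ns B\wedge C$. If $A$ is void, so is $A\wedge B$, by CM. Otherwise $A\npf B\supset\neg C$, so $A\wedge B\npf\neg C$ by S.

\emph{Abs.} This is R2 with $C=\top$.

\emph{Neu.} Here $A$ is not void and $A\pf B$. For $\nm$ and $\pf$, use R1 and Fact~\ref{fact:self}. By CM and Cut, $A$ and $A\wedge B$ have the same $\pf$-consequences. Hence $A\wedge B\nm_\ns C$ iff $A\npf\neg C$ iff $A\npf B\wedge\neg C$ iff $A\nm_\ns B\supset C$.

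\emph{Per.} If $A\wedge B\nnm_\ns C$, then $A\wedge B\pf\neg C$. Now use R2 and Fact~\ref{fact:self}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:pair} and~\ref{thm:rel}]
The conditions of Theorem~\ref{thm:pair} are sufficient by Lemma~\ref{lem:complete} and Theorem~\ref{thm:triple}. For necessity take a generated, and hence coherent, triple. If $A\nm_\ma B$, then $A\sq A\wedge B$ by Lemma~\ref{lem:order}.2. By Lemma~\ref{lem:order}.1, $A\wedge B\nm_xC$ iff $A\nm_xB\supset C$. For $x=\rl$ this is R1. For $x=\ma$ it gives CM, so $\nm_\ma$ is preferential. For R2, suppose $A\nm_\rl C$, $A\wedge B\nm_\ma\neg C$ and $A\nnm_\rl\neg B$. Per and Mix make $A\wedge B$ void, which contradicts Abs.

By Fact~\ref{fact:adams}, the conditions of Theorem~\ref{thm:rel} say that $\nm$ is anchored in the least preferential relation that includes it. They are therefore sufficient by Theorem~\ref{thm:pair}. They are necessary because R1 and R2 remain true when $\nm_\ma$ is replaced by a smaller relation.
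\end{proof}

\begin{example}
Suppose that birds reliably fly, and that penguins are reliably birds and reliably do not fly: $b\nm f$, $p\nm b$ and $p\nm\neg f$. The last two pairs yield $(b\wedge p,\neg f)$. So $\mathrm{R2}_2$ gives $b\nm\neg p$, whichever assumptions produced the three conditionals.
\end{example}

\begin{notation}
Let $W$ be a finite set of valuations of $\Lc$, and let $[A]$ be the set of members of $W$ that verify $A$. Every subset of $W$ has the form $[A]$. A \emph{choice function} on $W$ assigns to each $X\subseteq W$ a set $f(X)\subseteq X$, which is non-empty if $X$ is. We put $A\nm_fB$ iff $f([A])\subseteq[B]$. This relation is always conjunctive.
\end{notation}

\begin{corollary}\label{cor:between}
Every preferential relation is a reliability relation. Every reliability relation satisfies \textbf{CL} and the rule
\begin{equation}\label{eq:eqor}
\text{if } A\nm B,\ B\nm A \text{ and } A\nm C,\text{ then } A\vee B\nm C.
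\end{equation}
If $\Lc$ has at least two atoms, then some reliability relation is not preferential, and some relation satisfying \textbf{CL} is not a reliability relation.
\end{corollary}
\begin{proof}
The first claim follows from Fact~\ref{fact:self} and Theorem~\ref{thm:pair}. For the second, take a generated triple. CM and Cut for $\nm_\rl$ follow from R1. Note that $A\nm_\rl B$ implies $A\sq A\wedge B\sq B$. So the formulas in a loop are $\simeq$-equivalent and share one ideal $I_\rl$. This ideal contains $\bigvee_{i<k}(A_i\wedge\neg A_{i+1})$ and hence $A_0\wedge\neg A_k$, which proves Loop. In \eqref{eq:eqor} we have $A\simeq B\simeq A\vee B$. Their common ideal contains $(A\wedge\neg C)\vee(B\wedge\neg A)$ and hence $(A\vee B)\wedge\neg C$.

Example~\ref{ex:float} violates Or. Finally, let $W=\{u,v,w\}$, $f(\{u,v\})=f(\{u,w\})=\{u\}$, and $f(X)=X$ otherwise. Give $u$ weight~2, and give $v$ and $w$ weight~1. If $f(X)\subseteq Y$, then $f(X)$ equals $f(Y)$ or has smaller total weight. So $f$ is constant along every cycle $f(X_0)\subseteq X_1,\dots,f(X_k)\subseteq X_0$. This gives Loop, and with $X_0=[A]$ and $X_1=[A\wedge B]$ it gives CM and Cut. But \eqref{eq:eqor} fails for $[A]=\{u,v\}$, $[B]=\{u,w\}$ and $[C]=\{u\}$.
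\end{proof}

\section{Reliability and Convex Geometries}\label{sec:convex}

For a closure operator $\cl$ on a finite set $W$, let $\ex(X)=\{w\in X\mid w\notin\cl(X\setminus\{w\})\}$ be the set of \emph{extreme points} of $X$. The operator is a \emph{convex geometry} iff $\cl(\emptyset)=\emptyset$ and $\cl(\ex(X))=\cl(X)$ for all $X$ (see \cite{EJ} for equivalent definitions). Koshevoy \cite{Koshevoy} showed that the path-independent choice functions, which are those behind preferential relations, are the operators $\ex$ of convex geometries. Reliability may keep more than the extreme points.

\begin{theorem}\label{thm:convex}
Let $f$ be a choice function on a finite set $W$ of valuations. Then $\nm_f$ is a reliability relation iff there are a convex geometry $\cl$ on $W$ and, for each closed set $Y$, a closed set $\core(Y)\subseteq Y\setminus\ex(Y)$, such that
\[f(X)=X\setminus\core(\cl(X))\quad\text{for all }X\subseteq W.\]
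\end{theorem}

For instance, place the valuations at distinct points of the plane, and let $f(X)$ consist of the points of $X$ on the boundary of its convex hull. Then $\nm_f$ is a reliability relation.

A \emph{universal postulate} requires a Boolean combination of statements $A_i\nm B_j$ to hold for all formulas that meet some side condition not mentioning $\nm$. Its \emph{antecedents} are the $A_i$. Such postulates need not be Horn rules.

\begin{theorem}\label{thm:nofinite}
Let $\Lc$ have infinitely many atoms, and let $n\ge1$. No set of universal postulates with at most $n$ antecedents each characterises the reliability relations on $\Lc$.
\end{theorem}

\begin{fact}\label{fact:convex}
In a convex geometry, $\ex(X)\subseteq Y\subseteq X$ implies $\cl(Y)=\cl(X)$ and $\ex(Y)\subseteq\ex(X)$. In particular, $\ex(X)\subseteq\ex(\cl(X))$.
\end{fact}
\begin{proof}
The first equation is clear. If $w\in Y\setminus\ex(X)$, then $w\in\cl(\ex(X))\subseteq\cl(Y\setminus\{w\})$. For the last claim, note that $\ex(\cl(X))\subseteq X\subseteq\cl(X)$.
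\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
($\Leftarrow$) The relation $\nm_\ex$ is preferential: Or holds since $\ex(X\cup Y)\subseteq\ex(X)\cup\ex(Y)$, and CM holds by Fact~\ref{fact:convex}. We show that $\nm_f$ is anchored in it. By Fact~\ref{fact:convex}, $\ex(X)\subseteq f(X)$, so ${\nm_f}\subseteq{\nm_\ex}$. Let $X=[A]$ and $Y=[A\wedge B]$. Under the hypothesis of R1 we have $\cl(Y)=\cl(X)$, so $f(Y)=f(X)\cap Y$, as required. Under the hypotheses of R2 we have $\ex(Y)\subseteq X\setminus f(X)\subseteq\core(\cl(X))$. The last set is closed, so it includes $Y$. Hence $Y$ is disjoint from $f(X)$.

($\Rightarrow$) By Theorem~\ref{thm:pair}, $\nm_f$ is anchored in some preferential $\pf$. We work in the triple of Lemma~\ref{lem:complete}. A formula $A$ is void iff $[A]=\emptyset$. So $[A]\subseteq[B]$ implies $A\sq B\vee(A\wedge\neg B)\sq B$, and we may treat $\sq$ and the ideals $I_y$ as referring to subsets of $W$. Put $\cl(X)=\{w\mid\{w\}\sq X\}$. By Lemma~\ref{lem:order} this is a closure operator with $\cl(\emptyset)=\emptyset$ and $X\simeq\cl(X)$.

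For $w\in X$, the description of $\sq$ in Lemma~\ref{lem:complete} shows that $\{w\}\sq X\setminus\{w\}$ iff $\{w\}\in I_\ma(X)$. Thus $X\setminus\ex(X)\in I_\ma(X)$, and Lemma~\ref{lem:ideal}.5 gives $X\sq\ex(X)$. So $\cl$ is a convex geometry.

For closed $Y$ put $\core(Y)=\{w\mid\{w\}\in I_\rl(Y)\}$. By Lemma~\ref{lem:ideal}.3 this is a closed subset of $Y\setminus\ex(Y)$. For $w\in X$, Lemma~\ref{lem:ideal} gives $w\notin f(X)$ iff $\{w\}\in I_\rl(X)=I_\rl(\cl(X))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nofinite}]
Let $k=n+2$. Take a set $W$ of distinct valuations $u_1,\dots,u_k,w_1,\dots,w_k,z$, and read the indices of the $w_i$ modulo $k$. Put
\[X_0=\{u_1,\dots,u_k,z\},\quad t_0=z,\qquad X_i=\{u_i,w_i,w_{i+1}\},\quad t_i=w_i\quad(1\le i\le k).\]
Let $f(X_i)=X_i\setminus\{t_i\}$ for $0\le i\le k$, and $f(X)=X$ for all other $X$.

Suppose $f$ had a representation as in Theorem~\ref{thm:convex}. Since $\ex(X_i)\subseteq f(X_i)$, no $t_i$ is extreme in $X_i$, and so none is extreme in $W$. Hence $\ex(W)\subseteq X_0$ and $\cl(X_0)=W$. Then $z\in\core(W)$, which contradicts $f(W)=W$. So $\nm_f$ is not a reliability relation.

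For $1\le j\le k$, let $f_j$ agree with $f$ except that $f_j(X_j)=X_j$. Let $\cl$ be closure under the rules ``from $X_i\setminus\{t_i\}$ obtain $t_i$'' for $0\le i\le k$, $i\ne j$. In the ordering
\[u_1,\dots,u_k,\ w_j,w_{j-1},\dots,w_{j-k+1},\ z\]
the conclusion of each rule comes after its premises. So a non-extreme point of $X$ lies in the closure of the earlier points of $X$. By induction $X\subseteq\cl(\ex(X))$, and $\cl$ is a convex geometry. No rule other than the $i$th has all its premises in $X_i$. Hence each $X_i$ is closed, and for $i\ne j$ the only sets with closure $X_i$ are $X_i$ and $X_i\setminus\{t_i\}$. Singletons are closed as well. Put $\core(X_i)=\{t_i\}$ for $i\ne j$, and let all other cores be empty. This represents $f_j$, so $\nm_{f_j}$ is a reliability relation.

Given antecedents $A_1,\dots,A_n$, choose $j\in\{1,\dots,k\}$ such that $X_j$ is none of the sets $[A_i]$. Then $\nm_f$ and $\nm_{f_j}$ agree on these antecedents. So $\nm_f$ satisfies every universal postulate with at most $n$ antecedents that holds of all reliability relations.
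\end{proof}

\section{Entailment between Conditionals}\label{sec:entail}

Let $K$ be a finite set of pairs of formulas, and let $K^{\mathbf R}$ be the intersection of all reliability relations that include $K$. By Theorem~\ref{thm:rel}, $K^{\mathbf R}$ is the closure of $K$ under infinitely many rule schemes. It can nevertheless be obtained from $K^{\mathbf P}$ in one step.

\begin{notation}
Write $A\le_KB$ for $(A\vee B,B)\in K^{\mathbf P}$. Let $K(A)$ consist of the pairs $(C,D)\in K$ with $C\le_KA$ and $A\le_KC$.
\end{notation}

\begin{theorem}\label{thm:entail}
For finite $K$, $(A,B)\in K^{\mathbf R}$ iff $A\wedge\neg B\le_KE_{K(A)}$. Over a countably infinite set of atoms, deciding this from $K$, $A$ and $B$ is coNP-complete.
\end{theorem}
\begin{proof}
Write $A\nm^*B$ for the condition on the right. Take any generated triple with $K\subseteq{\nm_\rl}$. Then $K^{\mathbf P}\subseteq{\nm_\ma}$, so $\le_K$ is included in $\sq$ by Lemma~\ref{lem:order}.2. For $(C,D)\in K(A)$ we get $C\wedge\neg D\in I_\rl(C)=I_\rl(A)$. Hence $E_{K(A)}\in I_\rl(A)$, and $A\nm^*B$ implies $A\nm_\rl B$. Thus ${\nm^*}\subseteq K^{\mathbf R}$.

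For the other inclusion it suffices to show that $\nm^*$ is a reliability relation that includes $K$. Apply Lemma~\ref{lem:complete} to $K^{\mathbf P}$ anchored in itself. In the resulting triple, $\sq$ is $\le_K$. By Lemma~\ref{lem:order}, $\nm^*$ is conjunctive and includes $K$. The first paragraph, applied to this triple, gives ${\nm^*}\subseteq K^{\mathbf P}$.

If $(A,B)\in K^{\mathbf P}$, then $A\simeq A\wedge B$, so $K(A)=K(A\wedge B)$. Both sides of R1 then say that $A\wedge B\wedge\neg C\le_KE_{K(A)}$. Under the hypotheses of R2 we have
\[A\wedge B\ \le_K\ A\wedge B\wedge\neg C\ \le_K\ A\wedge\neg C\ \le_K\ E_{K(A)},\]
so $A\nm^*\neg B$. Hence $\nm^*$ is anchored in $K^{\mathbf P}$, and Theorem~\ref{thm:pair} applies.

It follows that $(A,B)\notin K^{\mathbf R}$ iff there is a $K'\subseteq K$ such that $A\wedge\neg B\not\le_KE_{K'}$ and, for each $(C,D)\in K\setminus K'$, either $C\not\le_KA$ or $A\not\le_KC$. By Fact~\ref{fact:adams} this condition is in NP. For hardness, note that $\emptyset^{\mathbf R}$ is classical consequence.
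\end{proof}

\section{Conclusion}

For finite premise sets, and with auxiliary vocabulary allowed, we have found all the laws of the three consequence relations that Heyninck and Stra{\ss}er match across ALs and ABA. In the frameworks that come from ALs, refusing floating conclusions does not reduce reasoning to mere cumulativity. Rules such as R2 and \eqref{eq:eqor} remain, and Theorem~\ref{thm:rel} lists everything that does. In this setting reliability is also strictly more expressive than minimal abnormality: it realises every preferential relation, and further relations too. Its laws need unboundedly many antecedents when stated in isolation, but become a short list once minimal abnormality may be mentioned.

Three questions are left open. The first is to characterise the strategies on infinite premise sets. The second is to find the additional constraints that arise when no auxiliary atoms are allowed. The third is which of Neu and Per survive when the assumptions are prioritised.

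\end{document}
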